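# Cycling threshold for principal pivoting and an application to PAL-Hom

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how close to the identity the matrix of a linear complementarity problem of order $n$ must be so that no way of exchanging violated indices can cycle. All single and block pivot rules are shown to be finite when the Cayley transform of the matrix has spectral norm at most $\pi^2/(8(\log n+10))$. An explicit symmetric positive definite example shows that $+10$ cannot be replaced by $-2$. For quadratic programs, cycles therefore first appear at condition number $1+(\pi^2/2+o(1))/\log n$. The proof places a cycle on the boundary of a half-plane and compares two Dirichlet energies. As an application, we study the active-set correction steps of the PAL-Hom method. For small tolerances their threshold is $1+(\pi^2+o(1))/\log n$. Beyond it they can run forever from a working set with only one wrong index.

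## 1 Introduction

The subject of this paper is the linear complementarity problem
$$s=Hz+f,\qquad z\ge0,\quad s\ge0,\quad z^Ts=0, \tag{1}$$
where $H$ is a real $n\times n$ matrix with positive definite symmetric part and $f\in\mathbb R^n$. For symmetric $H$, (1) is the optimality system of the quadratic program
$$\min\ \{F(z)=\tfrac12z^THz+f^Tz\mid z\ge0\}. \tag{2}$$

A *working set* $J\subset\{1,\dots,n\}$ determines vectors $z^J$ and $s^J=Hz^J+f$ through the conditions $z^J_j=0$ for $j\notin J$ and $s^J_j=0$ for $j\in J$. An index $j$ is *violated* if $z_j^J<0$ or $s_j^J<0$. A *pivot* chooses a nonempty set of violated indices and exchanges each of them between $J$ and its complement. It is *single* if that set has one element. A *cycle* is a nonempty sequence of pivots that returns to its first working set.

Problem (2) is the subproblem of the PAL-Hom method of Wang and Yu [1]. There $H=Q+\beta A^TA+dI$, where $d$ is a proximal weight. When an error leaves the method with a wrong working set, it repairs that set by the following *correction steps*, with a tolerance $\varepsilon\ge0$.

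**Step 1.** While $\min_j z^J_j<-\varepsilon$, delete from $J$ an index attaining this minimum.

**Step 2.** If $\min_j s^J_j<-\varepsilon$, insert an index attaining this minimum and return to Step 1. Otherwise stop.

(The update printed in Step 1 of [1, Section 2.4] inserts an index that is already present; we read it as a deletion.) These steps have no line search, and [1] does not prove that they stop. A large weight $d$ makes $H$ close to a multiple of $I$, for which every exchange is final. This suggests a question: *how well conditioned must $H$ be for such a repair to be safe, whatever the tolerance and the order of the exchanges?*

Stickney and Watson [2] showed that single pivots can cycle for symmetric positive definite matrices. Kosachev [3] studied the analogue of Step 1 on a simplex and recorded a four-variable cycle for a variant that reinserts indices. On the positive side, Murty [4] proved that the least-index rule is finite for all P-matrices. Foniok et al. [5] proved that every single-pivot rule is finite for K-matrices.

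Other guarantees are stated in terms of the Cayley transform
$$C=(I-H)(I+H)^{-1}. \tag{3}$$
For the rule that exchanges all violated indices, Mangasarian [6] proved convergence when $C$ is invertible with spectral norm below $1/4$, and Radons and Rump [7] proved termination when $\|C\|_\infty<1/2$. Chen and Xia [8] proved that the largest-violation rule is finite when $\|C\|_\infty<1$. Their potential function [8, Section 4.3] also excludes every cycle of single pivots when $\|C\|_\infty<1/2$. This last condition covers the spectral ball of radius $1/(2\sqrt n)$, and we know of no earlier radius of larger order that is valid for all rules.

We show that the largest such radius is $\pi^2/(8\log n+O(1))$, for single and block pivots alike and with or without symmetry. In particular, let $\kappa_n$ be the infimum of the condition numbers of symmetric positive definite matrices of order $n$ that admit a cycle. Then
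$$\frac{\pi^2}{2(\log n+10)}\le\log\kappa_n\le\frac{\pi^2}{2(\log n-2)}\qquad(n\ge100). \tag{4}$$
We also show that the correction steps with a small tolerance gain asymptotically a factor of exactly two in (4).

The lower bound has the form of a small-gain argument [9]; the work lies in constructing a norm adapted to the given cycle. The upper bound uses the classical solution of Cauchy linear systems [10]. For the correction steps we use Mathias's bound for triangular truncation [11]. A factor $\log n$ of this origin is known in the perturbation theory of Cholesky factors [12, 13] and in the convergence rate of SOR [14].

The paper is arranged as follows. Section 2 treats arbitrary pivot rules, Section 3 treats the correction steps, and Section 4 evaluates the bounds. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\kappa$ is the spectral condition number of $H$, and $\mathbf 1$ is a vector of ones. Logarithms are natural and arithmetic is exact. Auxiliary symbols are local to each construction.

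## 2 Cycling threshold for arbitrary pivot rules

For a working set $J$, put $x=z^J-s^J$ and $v=z^J+s^J$. Let $\sigma_j=1$ for $j\in J$ and $\sigma_j=-1$ otherwise. Since $x=(I-H)z^J-f$ and $v=(I+H)z^J+f$, we have
$$x=Cv-(I+C)f,\qquad v_j=\sigma_jx_j. \tag{5}$$
The index $j$ is violated exactly when $v_j<0$.

**Theorem 1.** *If*
$$\|C\|\le\frac{\pi^2}{8(\log n+10)},$$
*then (1) has no cycle for any $f$, so every sequence of pivots is finite. The same conclusion holds if $H$ is symmetric and $\log\kappa\le\pi^2/(2(\log n+10))$.*

The proof occupies Sections 2.1 and 2.2. It uses Wirtinger's inequality in the following form: if a Lipschitz function $Y$ on an interval of length $a$ vanishes somewhere in that interval, then
$$\int Y^2\le\Big(\frac{2a}{\pi}\Big)^2\int (Y')^2. \tag{6}$$

### 2.1 A time scale for the cycle

Suppose that $J_0,\dots,J_T=J_0$ is a cycle, and extend it periodically to $t\in\mathbb Z$. Let $x^t,v^t,\sigma^t$ be the vectors belonging to $J_t$. The index $j$ is *exchanged at step $t$* if $\sigma_j^{t+1}\ne\sigma^t_j$. In that case $\sigma^t_jx^t_j<0$.

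A *run* of $j$ is a pair $t<t'$ of consecutive steps at which $j$ is exchanged. Every run satisfies
$$\sigma_j^{t+1}=\dots=\sigma_j^{t'}=-\sigma_j^t,\qquad x_j^t\,x_j^{t'}<0. \tag{7}$$

The period $T$ may be exponential in $n$, and indices may be exchanged at very different rates. The next lemma removes this difficulty.

**Lemma 1.** *There are a $T$-periodic sequence $\tau_t>0$ and points $m_t\in\mathbb R$ with $m_{t+1}-m_t=2(\tau_t+\tau_{t+1})$ such that every run $(t,t')$ of every index satisfies*
$$m_{t'}-m_t\le8n\min\{\tau_t,\tau_{t'}\}. \tag{8}$$

*Proof.* For a $T$-periodic sequence $\tau\ge0$, define $m_t$ by the stated recursion and $m_0=0$. Call $m_{t'}-m_t$ the length of the run $(t,t')$. Let $(G\tau)_t$ be the total length of the runs, of all indices, that begin or end at $t$. The map $G$ is linear with nonnegative coefficients.

Let $n'\le n$ be the number of indices that are ever exchanged. For each of them, the runs beginning in one period have total length $m_T=4\sum_{t=0}^{T-1}\tau_t$. The same holds for the runs ending in one period. Hence
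$$\sum_{t=0}^{T-1}(G\tau)_t=8n'\sum_{t=0}^{T-1}\tau_t.$$
Thus $G/(8n')$ is column stochastic and has a nonzero fixed vector $\tau\ge0$.

Some run begins at each step, so $8n'\tau_t=(G\tau)_t\ge\tau_{t+1}$. By periodicity all $\tau_t$ are positive. Finally, a run that begins or ends at $t$ has length at most $(G\tau)_t\le 8n\tau_t$. ∎

### 2.2 Energy estimate

Put $P=m_T-m_0$ and
$$D_t=[m_t-e^{-5}\tau_t,\ m_t+e^{-5}\tau_t].$$
Let $B_t$ be the closed upper half-disc with centre $m_t$ and radius $\tau_t$. These half-discs are disjoint.

An *extension* of a $T$-periodic sequence $g=(g^t)$ of scalars or vectors is a locally Lipschitz, $P$-periodic function $X$ on the closed upper half-plane that equals $g^t$ on each $D_t$. Define
$$\mathcal E(g)=\inf_X\iint_{(0,P)\times(0,\infty)}|\nabla X|^2,$$
where $|\nabla X|^2$ is summed over the components of $X$.

Extensions supported in the half-discs show that $\mathcal E(g)<\infty$. If $g^t\ne g^{t+1}$ for some $t$, then $\mathcal E(g)>0$, by the Cauchy–Schwarz inequality on concentric semicircles joining $D_t$ to $D_{t+1}$. If $X$ extends $v$, then $CX-(I+C)f$ extends $x$, by (5). Therefore
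$$\mathcal E(g)=\sum_j\mathcal E(g_j),\qquad 0<\mathcal E(x)\le\|C\|^2\,\mathcal E(v)<\infty. \tag{9}$$

**Lemma 2.** *Let $\ell=\log(8n)+5$ and $K=1+8(\ell+1)/\pi^2$. Then $\mathcal E(v_j)\le K^2\mathcal E(x_j)$ for every $j$.*

*Proof.* If $j$ is never exchanged, then $v_j=\pm x_j$ with a constant sign, and the claim is clear. Otherwise, let $X$ be an extension of $x_j$ with finite energy. We construct an extension $\chi$ of $\sigma_j$ and estimate the extension $\chi X$ of $v_j$.

(i) *Coordinates.* The vertical lines through the points $m_t$ at which $j$ is exchanged cut the half-plane into half-strips, one for each run $(t,t')$ of $j$. For a point $\zeta$ in such a half-strip, put
$$\xi=\frac{\pi(\zeta-m_t)}{m_{t'}-m_t},\qquad w=u+\mathrm i\phi=\log\tan\frac\xi2 .$$
This maps the half-strip conformally onto the strip $0<\phi<\pi/2$. The base goes to $\phi=0$ and the vertical sides go to $\phi=\pi/2$. Reflection in the vertical midline changes $u$ to $-u$, so estimates near $m_t$ also hold near $m_{t'}$.

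If $u\le-\ell$, then $|\xi|\le2\operatorname{artanh}(e^{-\ell})\le\pi e^{-\ell}$. By (8),
$$u\le-\ell\ \Rightarrow\ |\zeta-m_t|\le e^{-5}\tau_t,\qquad u\ge\ell\ \Rightarrow\ |\zeta-m_{t'}|\le e^{-5}\tau_{t'}. \tag{10}$$
In $B_t$ we have $|\xi|\le\pi/2$, so $|\sin\xi|\le\sinh|\xi|\le\frac32|\xi|$. Hence, in $B_t$,
$$\Big|\frac{dw}{d\zeta}\Big|=\frac{|\xi|}{|\sin\xi|\,|\zeta-m_t|}\ge\frac{2}{3|\zeta-m_t|}. \tag{11}$$

(ii) *The function $\chi$.* On the half-strip of the run $(t,t')$, let $\chi_0=\sigma_j^{t'}(1-2\phi/\pi)$. These pieces agree on the vertical lines, where they vanish. For every step $t$ at which $j$ is exchanged, define on $B_t$
$$\psi_t=\min\Big\{1,\ -1-\frac25\log\frac{|\zeta-m_t|}{\tau_t}\Big\},\qquad \chi=\sigma_j^t\max\{\sigma_j^t\chi_0,\ \psi_t\}.$$
Elsewhere put $\chi=\chi_0$.

We have $\psi_t=-1$ when $|\zeta-m_t|=\tau_t$, and $\psi_t=1$ when $|\zeta-m_t|\le e^{-5}\tau_t$. So $\chi$ is periodic and locally Lipschitz, and $|\chi|\le1$. It equals $\sigma_j^k$ on every $D_k$. This is immediate if $j$ is exchanged at step $k$, and follows from (7) otherwise.

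In the variable $w$, the gradient of $\chi_0$ has length $2/\pi$. By (11), that of $\psi_t$ has length at most $3/5<2/\pi$. Together with (10), this gives
$$|\nabla_w\chi|\le2/\pi\ \text{ a.e.},\qquad \nabla_w\chi=0\ \text{ for }|u|>\ell. \tag{12}$$

(iii) *Estimate on one strip.* Fix $\phi$. Extend $X(\cdot,\phi)$ linearly from $[-\ell,\ell]$ to $[-\ell-1,\ell+1]$, with end values $x_j^t$ and $x_j^{t'}$. By (7) this function has a zero, so (6) gives
$$\int_{-\ell}^{\ell}X^2du\le\frac{16(\ell+1)^2}{\pi^2}\Big[\int_{-\ell}^{\ell}X_u^2\,du+(X(-\ell,\phi)-x_j^t)^2+(X(\ell,\phi)-x_j^{t'})^2\Big]. \tag{13}$$

By (10), the function $Y=X-x_j^t$ vanishes on $\{u\le-\ell,\ \phi=0\}$. It also tends to zero as $u\to-\infty$. Applying (6) in the variable $\phi$, with $a=\pi/2$, we obtain
$$\int_0^{\pi/2}Y(-\ell,\phi)^2d\phi=\iint_{u<-\ell}2YY_u\le\iint_{u<-\ell}(Y^2+Y_u^2)\le\iint_{u<-\ell}|\nabla_wX|^2.$$
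The same holds at the other end. Integrating (13) over $\phi$ and using (12) yields
$$\iint X^2|\nabla\chi|^2\le\Big(\frac{8(\ell+1)}{\pi^2}\Big)^2\iint|\nabla X|^2 .$$

(iv) *Summation.* Both integrals in the last inequality are conformally invariant, so it holds on each half-strip in the variable $\zeta$. Sum it over the half-strips of one period. Since $|\nabla(\chi X)|\le|\nabla X|+|X||\nabla\chi|$, the energy of $\chi X$ is at most $K^2$ times that of $X$. Now take the infimum over $X$. ∎

*Proof of Theorem 1.* If a cycle exists, then (9) and Lemma 2 give
$$0<\mathcal E(x)\le\|C\|^2K^2\mathcal E(x)<\infty.$$
Hence $\|C\|\ge1/K$. But $\log8+6+\pi^2/8<10$, so $K<8(\log n+10)/\pi^2$. This proves the first claim.

Multiplying $H$ and $f$ by the same positive number does not change which indices are violated. A symmetric $H$ may therefore be scaled to have its spectrum in $[\kappa^{-1/2},\kappa^{1/2}]$. Then $\|C\|=\tanh(\frac14\log\kappa)\le\frac14\log\kappa$, which proves the second claim. ∎

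### 2.3 A cycle at the threshold

**Theorem 2.** *For every $n\ge100$ there are a symmetric positive definite $H$ with*
$$\log\kappa\le\frac{\pi^2}{2(\log n-2)}$$
*and a vector $f$ for which (1) has a cycle of at most $2n$ single pivots. After scaling, $\|C\|\le\pi^2/(8(\log n-2))$.*

*Proof.* Let $N=\lfloor n/2\rfloor$. For odd $n$, one variable is left uncoupled, with diagonal entry $1$. Identify the remaining $\mathbb R^{2N}$ with $\mathbb C^N$. A *cell* is the pair of real indices belonging to one complex coordinate $k\in\mathbb Z/N$.

For $0<\gamma<1$, put $q=(1-\gamma)/(1+\gamma)$, $\omega=e^{2\pi\mathrm i/N}$ and $b=-1+\mathrm i$. Define
$$H_{jk}=\frac{1-q}{1-q\omega^{j-k}}=\frac{1-q}{1-q^N}\sum_{l=0}^{N-1}q^l\omega^{l(j-k)},\qquad f=-b\mathbf 1.$$
This Hermitian circulant has unit diagonal, and its eigenvalues are proportional to $1,q,\dots,q^{N-1}$. As a real matrix it is symmetric positive definite, with $\kappa=q^{1-N}$.

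For a working set $J$ made of whole cells, we claim that
$$z_k^J=b\prod_{l\in J\setminus\{k\}}\frac{q-\omega^{k-l}}{1-\omega^{k-l}}=b\prod_{l\in J\setminus\{k\}}\frac{1+q}{2}\Big(1-\mathrm i\gamma\cot\frac{\pi(k-l)}N\Big),\qquad k\in J. \tag{14}$$
Indeed, with these values,
$$\sum_{k\in J}\frac{(1-q)z^J_k}{1-q\zeta\omega^{-k}}=b-b\prod_{l\in J}\frac{q(1-\zeta\omega^{-l})}{1-q\zeta\omega^{-l}},$$
because both sides vanish at infinity and have the same simple poles and residues. Setting $\zeta=\omega^j$ for $j\in J$ gives $(Hz^J)_j=b$, as required.

Let $m=\lfloor N/2\rfloor$ and $J=\{a,\dots,a+m\}$. By (14),
$$\arg z^J_{a+m}=\frac{3\pi}4-\theta,\qquad\arg z^J_a=\frac{3\pi}4+\theta,\qquad\theta=\sum_{l=1}^m\arctan\Big(\gamma\cot\frac{\pi l}N\Big).$$
Suppose that $\pi/4<\theta<3\pi/4$. Then both real components of $z^J_{a+m}$ are positive, and both real components of $z^J_a$ are negative.

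For $k\in J$, minimizing $F$ over the other cells of $J$ leaves the function $\frac c2|z_k-z_k^J|^2+\text{const}$, where $c>0$ is a Schur complement. So the two indices of cell $k$ do not interact while the other cells of $J$ are present. An index of cell $k$ that is present carries its component of $z_k^J$. For one that is absent, the entry of $s$ is $-c$ times that component.

Starting from $\{a,\dots,a+m-1\}$, we may therefore insert the two indices of cell $a+m$ and then delete the two indices of cell $a$. These four single pivots shift the working set by one cell. Repeating them $N$ times gives a cycle.

It remains to choose $\gamma$. Put $\alpha=\pi/(4(\log n-2))<0.31$ and $\gamma=\pi\alpha/N<1/N$. Then
$$\log\kappa\le\frac{2(N-1)\gamma}{1-\gamma^2}\le2\pi\alpha,$$
which is the stated bound. For $1\le l\le m$ we have $0\le\gamma\cot(\pi l/N)\le\alpha/l$. Moreover,
$$\frac\pi N\sum_{l=1}^m\cot\frac{\pi l}N\ge\int_{\pi/N}^{\pi/2}\cot y\,dy\ge\log\frac N\pi .$$
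Using $y-y^3/3\le\arctan y\le y$, we obtain
$$\frac\pi4=\alpha(\log n-2)<\alpha\Big(\log\frac N\pi-\frac{\alpha^2}2\Big)\le\theta\le\alpha(1+\log N)<\frac{3\pi}4. \qquad ∎$$

Theorems 1 and 2 prove (4).

## 3 An application to the correction steps

From now on $H$ is symmetric. Every correction step is a single pivot, and in PAL-Hom we have $\log\kappa\le\|Q+\beta A^TA\|/d$. By Theorem 1, the correction steps stop, for every tolerance and every initial working set, whenever
$$d\ge\frac{2(\log n+10)}{\pi^2}\,\|Q+\beta A^TA\|.$$
We now show that the constant can be halved for small tolerances, and that the factor $\log n$ cannot be removed.

### 3.1 Termination for small tolerances

**Lemma 3.** *Let $M=LL^T$ be the Cholesky factorization of a matrix of order $k\le n$ and condition number at most $\kappa$. For every $a\neq0$, the angle between $a$ and $L^Ta$ is at most*
$$\theta=\frac{(\log n+4)\log\kappa}{2\pi}.$$

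*Proof.* We first recall the bound from [11] for the map $\mathcal S(X)_{jl}=\operatorname{sgn}(j-l)X_{jl}$. Put $\phi_r=(2r-1)\pi/k$. For integers $h$ with $|h|<k$,
$$\operatorname{sgn}h=\frac1k\sum_{r=1}^k\cot(\phi_r/2)\sin(h\phi_r).$$
For $h\ge1$ this follows by summing the identity $\cot(\phi/2)\sin h\phi=1+2\sum_{0<l<h}\cos l\phi+\cos h\phi$ over the $\phi_r$. Entrywise multiplication by $e^{\pm\mathrm i(j-l)\phi}$ is a unitary similarity. Hence
$$\|\mathcal S(X)\|\le\frac1k\sum_r|\cot(\phi_r/2)|\,\|X\|\le\frac{4+2\log n}\pi\|X\|.$$

Scale $M$ so that $\|\log M\|\le\frac12\log\kappa$. For $0\le t\le1$, let $M^t=L_tL_t^T$ be the Cholesky factorization. The matrix $O_t=M^{t/2}L_t^{-T}$ is orthogonal, and $Y_t=L_t^{-1}\dot L_t$ is lower triangular. Differentiation gives
$$Y_t+Y_t^T=X_t:=O_t^T(\log M)O_t.$$
Thus $Y_t=\frac12(X_t+\mathcal S(X_t))$, and $\|Y_t\|\le\theta$. The vector $a_t=L_t^Ta$ satisfies $\dot a_t=Y_t^Ta_t$, so its direction moves with speed at most $\theta$. ∎

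**Theorem 3.** *If $\log\kappa\le\pi^2/(\log n+8)$, then the correction steps stop from every working set when $\varepsilon=0$. The same holds for all $\varepsilon$ below a positive bound depending on $H$ and $f$.*

*Proof.* A tolerance below the modulus of every nonzero entry of all $z^J$ and $s^J$ gives the same steps as $\varepsilon=0$. So let $\varepsilon=0$. The hypothesis gives $\theta+\frac12\log\kappa<\pi/2$, and hence
$$\cos\theta>\sin(\tfrac12\log\kappa)\ge\tanh(\tfrac12\log\kappa)=\frac{\kappa-1}{\kappa+1}. \tag{15}$$

Suppose that $z^J\ge0$, that Step 2 inserts $j$, and that Step 1 then deletes $r$ indices and ends at $J'$. It suffices to prove that $F(z^{J'})<F(z^J)$.

Work in the coordinates $K=J\cup\{j\}$, listing the deleted indices first and in the order of deletion. Write $M=H_{KK}^{-1}=LL^T$ and $y=L^{-1}z^K$. Then
$$F(z)=F(z^K)+\tfrac12\|L^{-1}z-y\|^2.$$
Before the $k$-th deletion the current point is $L(0,\dots,0,y_k,y_{k+1},\dots)^T$. Its $k$-th entry $L_{kk}y_k$ is negative. Therefore
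$$a=-(y_1,\dots,y_r,0,\dots,0)^T\ge0,\qquad F(z^{J'})=F(z^K)+\tfrac12\|a\|^2.$$
With $c=-s_j^Je_j\ge0$, we also have $z^K-z^J=Mc$ and $F(z^J)=F(z^K)+\frac12\|L^Tc\|^2$. So we must show that $\|a\|<\|L^Tc\|$, and we may assume $a\ne0$.

Let $\bar a=a/\|L^Ta\|$ and $\bar c=c/\|L^Tc\|$. Since $\|\bar a-\bar c\|\le\|\bar a+\bar c\|$, we have $2-2\bar a^TM\bar c\le\kappa(2+2\bar a^TM\bar c)$. This is Wielandt's bound $-\bar a^TM\bar c\le(\kappa-1)/(\kappa+1)$.

The vector $L^Ta$ is supported on the first $r$ coordinates, so $a^TLa=-a^Tz^K$. Using Lemma 3 and $z^J\ge0$, we find
$$\cos\theta\,\|a\|\,\|L^Ta\|\le a^TLa=-a^Tz^K\le-a^TMc\le\frac{\kappa-1}{\kappa+1}\|L^Ta\|\,\|L^Tc\|.$$
By (15), $\|a\|<\|L^Tc\|$. ∎

### 3.2 A long chain of deletions

The cycle of Theorem 2 does not obey the selection rule of the correction steps, so a second construction is needed. We begin with a matrix on which Step 1 deletes every index, although almost all variables start out positive.

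Let $1/\delta$ be a sufficiently large integer. All constants in $O(\cdot)$ are absolute. Put
$$p=\delta^{-6},\quad D=\delta^{-7}e^{\pi/(2\delta)},\quad r=1-1/D,\quad\rho=1/r,\quad l_0=\lfloor\delta^3D\rfloor,\quad N=\lceil\delta^{-2}D\rceil.$$

Let the index set $W$ consist of cells $0,\dots,2N-1$. Each cell now has one *head* index and $p$ *body* indices. Define a real isometry $V:\mathbb C\to\mathbb R^{p+1}$ by giving $VZ$ the head entry $\operatorname{Im}Z$ and the body entries $\operatorname{Re}Z/\sqrt p$.

Put $\eta=\sqrt p+\mathrm i\rho$, and let $y\in\mathbb R^W$ equal $-\rho^kV\eta$ on cell $k$. Its head entry there is $-\rho^{k+1}$ and its body entries are $-\rho^k$. Write
$$h(\zeta)=(1-\zeta)^{\mathrm i\delta}-\delta^2\zeta=\sum_{l\ge0}h_l\zeta^l .$$
Let $L$ be block lower triangular, with identity diagonal blocks and with block $Vh_lV^T$ in position $(k+l,k)$ for $l\ge1$. Here $h_l$ acts by complex multiplication.

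A *front at cell $k$* is a set $E\subset W$ consisting of all later cells, together with either all of cell $k$ or a nonempty part of its body. We write $y_E$ for $y$ with the entries outside $E$ replaced by zero.

**Lemma 4.** *For sufficiently small $\delta$, the following hold.*

(i) *The singular values of $L$ lie in $[e^{-\pi\delta/2}-\delta^2,\ e^{\pi\delta/2}+\delta^2]$.*

(ii) *If $E$ is a front at cell $k$, then all entries of $Ly_E$ in later cells exceed $-\rho^k$.*

(iii) *All entries of $Ly$ are at least $-2$. Those in cells $k\ge N$ are at least $\delta\rho^N/2$.*

*Proof.* (i) On the sum of the ranges of $V$, the matrix $L$ acts as the lower triangular Toeplitz matrix with symbol $h$. On the orthogonal complement it is the identity. This Toeplitz matrix has norm at most $\sup_{|\zeta|<1}|h|$, and its inverse is the one with symbol $1/h$. Now use $|(1-\zeta)^{\mathrm i\delta}|=e^{-\delta\arg(1-\zeta)}$ and $|\arg(1-\zeta)|<\pi/2$.

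(ii) Put $S_l=\sum_{j\le l}h_jr^j$. We first show that, for $l\ge1$,
$$|S_l|\le2,\qquad\operatorname{Im}S_l\le-\frac\delta2,\qquad\operatorname{Re}S_l\le\begin{cases}1-\delta^2/2,&l\le l_0,\\-\delta,&l\ge l_0.\end{cases} \tag{16}$$

Let $c_j$ be the Taylor coefficients of $(1-\zeta)^{\mathrm i\delta}$. Their partial sums are
$$u_l=\prod_{j=1}^l(1-\mathrm i\delta/j).$$
Hence $1\le|u_l|\le e^{\delta^2}$ and $c_l=-\mathrm i\delta u_{l-1}/l$.

For $1\le l\le l_0$, the angle $-\arg u_l=\sum_{j\le l}\arctan(\delta/j)$ lies in $[\arctan\delta,\,2\pi/3]$. Thus $\operatorname{Im}u_l\le-0.9\,\delta$ and $\operatorname{Re}c_l\le0$, so $\operatorname{Re}u_l\le1$. By Abel summation, $\sum_{j\le l}c_jr^j$ is a convex combination of $u_0,\dots,u_l$ with weight $r^l\ge1-\delta^3$ on $u_l$. Therefore $S_l=u_l-\delta^2+O(\delta^3)$, which gives (16) in this range.

For $l\ge l_0$, we have
$$\Big|\sum_{j\le l}c_jr^j-D^{-\mathrm i\delta}\Big|\le2\delta\sum_{j>l_0}\frac{r^j}j\le2\delta\Big(\log\frac D{l_0}+1\Big)=6\delta\log\frac1\delta+O(\delta).$$
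Since $\delta\log D=\pi/2+7\delta\log(1/\delta)$, it follows that $\operatorname{Re}S_l\le-\delta\log(1/\delta)+O(\delta)$ and $S_l=-\mathrm i+o(1)$, uniformly in $l$. This completes the proof of (16).

Now let $E$ contain a fraction $\alpha\ge1/p$ of the body of cell $k$. Put $\alpha'=1$ if it contains the head, and $\alpha'=0$ otherwise. On cell $k+l$, the vector $Ly_E$ equals $-\rho^{k+l}VZ$, where
$$Z=S_{l-1}\eta+h_lr^l(\alpha\sqrt p+\mathrm i\alpha'\rho).$$
We must show that $\rho^l\operatorname{Re}Z/\sqrt p<1$ and $\rho^l\operatorname{Im}Z<1$.

Suppose first that $l\ge2$, or that $l=1$ and $\alpha=\alpha'=1$. Then
$$Z/\sqrt p=(1-\alpha)S_{l-1}+\alpha S_l+O(\delta^3). \tag{17}$$
By (16), $\operatorname{Im}Z<0$. If $l>l_0$, then also $\operatorname{Re}Z<0$. If $l\le l_0$, then $\rho^l=1+O(\delta^3)$, so $\rho^l\operatorname{Re}Z/\sqrt p\le1-\delta^2/2+O(\delta^3)<1$.

The remaining case is $l=1$ and $\alpha'=0$. Since $h_1=-\delta^2-\mathrm i\delta$ and $\rho-1$ is exponentially small in $1/\delta$,
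$$\rho\operatorname{Re}Z/\sqrt p=\rho-\alpha\delta^2\le\rho-\delta^8<1,\qquad\rho\operatorname{Im}Z=\rho^2-\alpha\delta\sqrt p\le\rho^2-\delta^4<1.$$

(iii) Take $E=W$. The first claim follows from (ii). The second follows from (16) and (17), because $N>l_0$. ∎

### 3.3 Cycling from one wrong index

**Theorem 4.** *For all large $n$ there is an instance of (2) with $\log\kappa\le(\pi^2+o(1))/\log n$ and the following property. Its solution is strictly positive, but there is a working set missing only one index from which the correction steps never stop. This holds for every $0\le\varepsilon<1$ and every way of breaking ties.*

Scaling $f$ replaces $\varepsilon<1$ by any prescribed bound.

*Proof.* (i) *The instance.* With the notation of Section 3.2, put
$$\nu=|W|,\qquad m=\delta^{-6}\nu,\qquad\gamma=\delta^5/\nu,\qquad\tau=8/\gamma.$$
Let $\psi$ be the vector supported on the first $N$ cells for which $L\psi=\mathbf 1$ on those cells. Let $e_*$ be the unit vector of a body index in the last cell. Put $\varphi=\gamma(\psi+e_*)$ and $g=L\varphi$. By Lemma 4(i),
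$$\|\psi\|\le2\sqrt\nu,\qquad\|\varphi\|\le3\delta^5/\sqrt\nu,\qquad\|g\|\le6\delta^5/\sqrt\nu,\qquad m\|\varphi\|^2\le9\delta^4. \tag{18}$$

The numbers $\nu,m,\tau$ are $e^{O(1/\delta)}$, whereas $\rho^N\ge e^{1/\delta^2}$. Hence
$$\tau+\varphi^Ty\le\tau+\gamma(2\nu\rho^N-\rho^{2N-1})\le-1. \tag{19}$$
We also have
$$Ly+tg\ge\tfrac12t\gamma\,\mathbf 1\qquad\text{for }\tau/2\le t\le m\tau. \tag{20}$$
On the first $N$ cells, (20) follows from Lemma 4(iii), since there $g=\gamma\mathbf 1$, and $t\gamma\ge4$. On the other cells, the entries on the left are at least $\delta\rho^N/2-m\tau$.

Add an index $0$ and a set $U$ of $m$ indices. In the order $(0,W,U)$, define
$$\mathcal L=\begin{pmatrix}1&0&0\\ g&L&0\\0&-\mathbf 1\varphi^T&I\end{pmatrix},\qquad\hat y=\begin{pmatrix}\tau/2\\ y\\(\tau+\varphi^Ty)\mathbf 1\end{pmatrix}.$$
Choose $H$ and $f$ so that $F(z)=\frac12\|\mathcal L^{-1}z-\hat y\|^2$ up to a constant. The unconstrained minimizer
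$$z^*=\mathcal L\hat y=(\tau/2,\ Ly+\tfrac\tau2g,\ \tau\mathbf 1)$$
is positive by (20), so it solves (2). Every working set satisfies
$$z^J=z^*+H^{-1}s^J,\qquad H^{-1}=\begin{pmatrix}1&g^T&0\\ g&LL^T+gg^T&-g\mathbf 1^T\\0&-\mathbf 1g^T&I+\|\varphi\|^2\mathbf 1\mathbf 1^T\end{pmatrix}. \tag{21}$$

By (18), $\mathcal L$ is within $O(\delta^2)$ of $\operatorname{diag}(1,L,I)$. So the spectrum of $H$ lies in $[1/2,2]$, and $\log\kappa\le2\pi\delta+O(\delta^2)$. The dimension $n_\delta=1+\nu+m$ satisfies
$$\log n_\delta=\frac{\pi}{2\delta}+O\Big(\log\frac1\delta\Big).$$
Given $n$, take the largest integer $1/\delta$ with $n_\delta\le n$. Fill the remaining dimensions with uncoupled variables having $H_{jj}=1$ and $f_j=-1$. They start in the working set and never leave it, so we ignore them. This gives the stated bound on $\kappa$.

(ii) *The steps.* Start from $W\cup U$, which misses only the index $0$. We show that from a set of any of the following four types, the correction steps move to another set of one of these types.

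**Case 1:** $J=E\cup U$, where $E$ is a front at cell $k$.

The rows of $\mathcal L$ outside $J$ vanish in the columns in $J$, so $z^J=\mathcal L\hat y_J$. On $W$ this vector is $Ly_E$. Its entries on $U$ are
$$\tau+\varphi^Ty_{W\setminus E}\ge-3\delta^5\rho^{k+1}>-\rho^k.$$
By Lemma 4(ii), Step 1 deletes the head of cell $k$ if it is present, and a body index of cell $k$ otherwise. The new set belongs to Case 1 or equals $U$.

**Case 2:** $\emptyset\ne J\subset U$.

Again $z^J=\mathcal L\hat y_J$. By (19), its entries on $J$ are at most $-1$. Step 1 deletes an index, and the new set belongs to Case 2 or is empty.

**Case 3:** $J$ consists of $W$ and all but $l$ indices of $U$, where $1\le l\le m$.

Put $\tau_l=\tau/(1+l\|\varphi\|^2)>\tau/2$. Substitution in (21) shows that $s_0^J=-\tau/2$ and that $s^J_j=-\tau_l$ on the missing indices of $U$. It also shows that $z^J_j=\tau_l$ on the other indices of $U$ and that $z_W^J=Ly+l\tau_lg$. By (20), $z^J\ge0$. So Step 2 inserts an index of $U$, and the new set belongs to Case 3 or Case 1.

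**Case 4:** $J\subsetneq W$, possibly empty.

Let $\bar z$ be the point belonging to the working set $W$. By Case 3 with $l=m$ and by (20), its entries on $W$ are at least $m\tau\gamma/4=\tau/(4\delta)$. Write $s=s^J$, $R=W\setminus J$, $\Delta=z^J-\bar z$ and $\mu=\max_{j\in R}(-s_j)$. Then $\Delta$ is supported on $W$, $(H\Delta)_W=s_W$ and $\Delta_R=-\bar z_R$. Therefore
$$\tfrac12\|\Delta\|^2\le\Delta^TH\Delta=-\bar z_R^Ts_R\le\mu\sum_{j\in R}\bar z_j .$$
The last sum is at most $4\delta\|\Delta\|^2/\tau$, and also at most $\sqrt\nu\,\|\Delta\|$. It follows that
$$\tau\le8\delta\mu,\qquad\|s_W\|\le2\|\Delta\|\le4\sqrt\nu\,\mu.$$

The rows $0$ and $U$ of (21) give
$$s_0=-\frac\tau2-g^Ts_W,\qquad s_U=-\frac{\tau-g^Ts_W}{1+m\|\varphi\|^2}\,\mathbf 1.$$
By (18), these entries have modulus at most $(8\delta+24\delta^5)\mu<\mu$. Moreover, $\mu>1$. So either Step 1 deletes an index, or Step 2 inserts an index of $W$. The new set belongs to Case 4 or equals $W$, which belongs to Case 3.

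Thus the steps never stop, and the missing index $0$ is never inserted. ∎

Write the matrix of Theorem 4 as $Q+dI$ with $d=\lambda_{\min}(H)$. Then $Q$ is positive semidefinite and
$$\frac d{\|Q\|}=\frac1{\kappa-1}\ge(1-o(1))\frac{\log n}{\pi^2}.$$
Hence no proximal weight that is a fixed multiple of $\|Q\|$ makes the correction steps finite in all dimensions.

## 4 Numerical illustration

The table evaluates the bounds on $\kappa$ for symmetric matrices. The values come from the formulas; no computer experiments are involved. Guarantees are rounded down, and the bounds for the cycling examples are rounded up.

| Statement | $n=10^2$ | $n=10^4$ | $n=10^6$ |
|---|---|---|---|
| No cycle of single pivots, from the radius $1/(2\sqrt n)$ [8] | 1.22 | 1.02 | 1.002 |
| No cycle of any kind (Theorem 1) | 1.40 | 1.29 | 1.23 |
| Some instance has a cycle (Theorem 2) | 6.65 | 1.99 | 1.52 |
| Correction steps stop for small $\varepsilon$ (Theorem 3) | 2.18 | 1.77 | 1.57 |

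The first row uses only spectral information. As classes of matrices, the condition $\|C\|_\infty<1/2$ and that of Theorem 1 are incomparable for large $n$.

A small member of the family in Theorem 2 can be checked by hand. Take $N=6$ and $\gamma=2/5$, so that $q=3/7$. For $J=\{a,\dots,a+3\}$, formula (14) gives
$$z^J_{a+3}\approx(5/7)^3(0.084+1.764\,\mathrm i),\qquad z^J_a\approx-(5/7)^3(1.764+0.084\,\mathrm i).$$
These signs give a cycle of $24$ single pivots in dimension $12$.

## 5 Conclusion

We have shown that the largest spectral ball of Cayley transforms in which no pivot rule can cycle has radius $\pi^2/(8\log n+O(1))$. Requiring symmetry, or allowing only single pivots, changes at most the $O(1)$ term. For quadratic programs the threshold is $\log\kappa\sim\pi^2/(2\log n)$. For the correction steps of PAL-Hom with a small tolerance it is $\log\kappa\sim\pi^2/\log n$. Above that value they need a safeguard to guarantee termination, such as switching to the least-index rule [4] when a working set repeats.

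Two limitations remain. For a tolerance that is not small relative to the data, Theorems 1 and 4 place the constant for the correction steps between $\pi^2/2$ and $\pi^2$, and we have not determined it. Also, Theorem 1 gives finiteness but no polynomial bound. None is possible for all rules, since the least-index rule can take exponentially many steps for arbitrarily small $\|C\|$ [8, Theorem 3.1].
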